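# Contextual Combinatorial Bandits with Probabilistically Triggered Arms Have $\sqrt{dT}$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-horizon minimax regret of contextual combinatorial bandits with probabilistically triggered arms (C²MAB-T) under oblivious contexts. For dimension $d$, batch size $K$ and horizon $T$, the known bounds are $\tilde O(d\sqrt{KT})$ and, under a stronger smoothness condition, $\tilde O(d\sqrt T)$. We give an algorithm, LC²-UCB, whose regret on $m$ base arms is
$$O\big(\sqrt{dT\log(md\log T)\log(KT)}\big)+\tilde O(d^2\sqrt K)$$
for every monotone reward in $[0,1]$ and every sequential triggering process. It needs no smoothness condition and makes one call per round to an arbitrary approximation oracle. The algorithm plays a random layer from a hierarchy of estimators, in which each layer's bonus pays for the next layer's pessimism. In a wide parameter range, lower bounds for cascading bandits and influence maximization match the leading term up to a universal constant. For influence maximization on a graph $(V,E)$, the leading term falls from $\tilde O(d|V|\sqrt{|E|T})$ to $\tilde O(|V|\sqrt{dT})$.

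## 1. Introduction

In a combinatorial bandit with probabilistically triggered arms, an action sets off a random process that reveals some base arms and produces a nonlinear reward (Chen et al., 2016; Wang & Chen, 2017). Ranking with click feedback and influence maximization are the standard examples. The offline problem is often NP-hard, so the learner relies on an approximation oracle.

Liu et al. (2023) introduced the contextual model C²MAB-T, in which the mean of each base arm is linear in a $d$-dimensional feature. Under suitable smoothness conditions, they removed the batch size $K$ and the smallest triggering probability $p_{\min}$ from the leading regret term. Their bounds remain linear in $d$.

The lower bound that supports this dependence uses $K2^d$ base arms (Takemura et al., 2021). In applications, actions are exponentially many, but base arms are items or edges and are listed explicitly. For single-arm actions with $\log m\ll d$, the rate is $\tilde\Theta(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011). However, the algorithms behind that rate eliminate actions one by one, which an approximation oracle cannot do. They also need a regression design that is independent of the noise, which triggering destroys. We show that the rate $\sqrt{dT}$ survives both obstacles.

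**Table 1.** Leading regret terms for C²MAB-T.

| | Algorithm | Smoothness condition | Regret |
|---|---|---|---|
| Liu et al. (2023) | C²-UCB-T | TPM | $O(B_1d\sqrt{KT}\log T)$ |
| Liu et al. (2023) | VAC²-UCB | VM | $O(B_vd\sqrt{T/p_{\min}}\log T)$ |
| Liu et al. (2023) | VAC²-UCB | TPVM and smooth triggering probabilities | $O(B_vd\sqrt T\log T)$ |
| **Main Result 1** | LC²-UCB | none | $O(B\sqrt{dT\log m\log T})$ |
| **Main Result 2** | any | cascading instance, $B\le 1/2$ | $\Omega(\sqrt{dT\log m\log T})$ |

*The last two rows assume Conditions 1–3 and the range of Corollary 1. The coefficient $B$ is at most half the reward range. It is also at most $B_1\sqrt K/2$, $B_v/\sqrt{p_{\min}}$ or $B_v$ under the respective conditions. The first three rows allow adaptive contexts.*

**Contributions.** First, we prove a $\sqrt{dT}$ bound for C²MAB-T with the same oracle access as earlier work (Theorem 1). The main idea is *optimism on average*. The oracle never needs to receive an upper confidence bound. Instead, the errors of the different layers telescope along the optimal action. We make this work for nonlinear rewards and for designs that depend on the outcomes.

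Second, we prove matching lower bounds for cascading bandits with any list length and for influence maximization (Theorem 2). Together, the two theorems fix the minimax rate, including its logarithms.

**Related Work.** The following bounds are all at least linear in $d$:

- semi-bandits (Qin et al., 2014; Takemura et al., 2021);
- cascading bandits (Li et al., 2016; Vial et al., 2022);
- influence maximization (Wen et al., 2017);
- logistic outcomes (Liu et al., 2024).

Wen et al. (2017) note that $\sqrt d$ dependence was known only for impractical algorithms. For ranking with fixed features, Li et al. (2019a) obtain $\tilde O(K\sqrt{dT})$ by a method specific to ranking. Qin & Zhang (2026) treat general function classes with additive rewards, with regret polynomial in $m$.

For single-arm actions and oblivious contexts, Li et al. (2019b) identify the rate $\sqrt{dT\log m\log T}$ up to iterated logarithms. Our lower bound adapts their multiscale construction. Jin (2026) proves that adaptive contexts force regret $\Omega(d^{3/4}\sqrt T)$ when $m=d$ and the noise is Gaussian. This is why we assume oblivious contexts.

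Several of our tools have earlier sources:

- Layered data go back to Auer (2002).
- Bae & Lee (2026) combine a pilot sample with a one-step correction inside each layer, for logistic bandits.
- Our regression weights combine optimistic variances (Lattimore et al., 2015; Liu et al., 2023) with uncertainty-based down-weighting (Zhou & Gu, 2022).
- Matrix concentration with an evolving normalization is due to Goranci et al. (2026). We prove the version we need.
- The orthogonality argument in Lemma 1 follows O'Donnell & Servedio (2007).

## 2. Problem Setting

Write $\|x\|_G=\sqrt{x^\top Gx}$ and $V(x)=x(1-x)$. Let $\Pi_I$ be the projection onto an interval $I$, and let $\Pi=\Pi_{[0,1]}$. Throughout, $m\ge2$ and $T\ge3$, and $O(\cdot)$ hides only universal constants.

There is an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_2\le1$. In round $t$, the learner sees features $\phi_t(i)$ with $\|\phi_t(i)\|_2\le1$ for $i\in[m]$ and chooses an action $S_t\in\mathcal S$. The outcomes $X_{t,i}$ are independent Bernoulli variables with means $\mu_{t,i}=\langle\theta^*,\phi_t(i)\rangle\in[0,1]$. The learner observes the outcomes of a triggered set $\tau_t$ and earns a reward $Y_t\in[0,R]$.

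For $\mu\in[0,1]^m$, let $r(S;\mu)$ be the expected reward of $S$, and let $S_t^*$ maximize $r(\cdot\,;\mu_t)$. An $(\alpha,\beta)$-approximation oracle is a fixed procedure that uses fresh random bits on each call. On input $\nu\in[0,1]^m$, it returns an $S$ that satisfies $r(S;\nu)\ge\alpha\max_{S'}r(S';\nu)$ with probability at least $\beta$. The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\beta\, r(S_t^*;\mu_t)-r(S_t;\mu_t)\big).$$

### 2.1 Key Quantities and Conditions

Let $p_i^{\mu,S}$ be the probability that $S$ triggers $i$. Let $\tilde S$ be the set of arms that $S$ can trigger under some outcome vector, and let $K=\max_S|\tilde S|$.

**Condition 1 (Monotonicity).** Each $r(S;\cdot)$ is nondecreasing in every coordinate.

**Condition 2 (Sequential triggering).** Distinct arms are triggered one at a time, in an order the learner observes. The next arm, the decision to stop, and the final reward are functions of the action, the outcomes revealed so far, and an independent random seed.

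**Condition 3 (Oblivious contexts).** The sequence $(\phi_t)$ is fixed before play. It may depend on $\theta^*$, and it is revealed one round at a time.

Condition 2 holds in all the applications of Liu et al. (2023). For example, an influence cascade can be explored in breadth-first order. Condition 3 covers fixed features and, by conditioning, i.i.d. contexts.

Independence makes $r(S;\cdot)$ multilinear, so its partial derivatives $\partial_ir$ exist. Define
$$B(S,\mu)^2=\sum_{i:\,p_i^{\mu,S}>0}\frac{V(\mu_i)\,(\partial_ir(S;\mu))^2}{p_i^{\mu,S}},\qquad B=\sup_{t,S}B(S,\mu_t).$$

For comparison, we recall the earlier smoothness conditions (Wang & Chen, 2017; Liu et al., 2022). The triggering probability modulated (TPM) condition bounds $|r(S;\mu')-r(S;\mu)|$ by $B_1\sum_ip_i^{\mu,S}|\mu_i'-\mu_i|$. The triggering probability and variance modulated (TPVM) condition implies, on $(0,1)^m$, the bound
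$$B_v\Big(\sum_{i\in\tilde S}(p_i^{\mu,S})^\lambda\,(\mu_i'-\mu_i)^2/V(\mu_i)\Big)^{1/2}.$$
The variance modulated (VM) condition implies the same bound without the factor $(p_i^{\mu,S})^\lambda$.

**Lemma 1.** *Under Conditions 1 and 2, we have $0\le\partial_ir(S;\mu)\le Rp_i^{\mu,S}$ and $B(S,\mu)^2\le\mathrm{Var}(Y)\le R^2/4$, where $Y$ is the reward of $S$ under $\mu$. Moreover, $B\le B_1\sqrt K/2$ under TPM, $B\le B_v/\sqrt{p_{\min}}$ under VM, and $B\le B_v$ under TPVM with $\lambda\ge1$.*

## 3. Algorithm and Regret Analysis for Additive Rewards

We first show the main idea without triggering. Suppose that $\tau_t=S_t\subseteq[m]$ and $r(S;\mu)=\sum_{i\in S}\mu_i$. In this section only, set $L=\lceil\log_2T\rceil$ and $z=1+\sqrt{\log(2mT^2(L+1))}$.

Each layer $\ell\in\{0,\dots,L\}$ runs ridge regression on its own rounds. It has a Gram matrix $G_\ell$, initially $I$, and an estimate $\hat\theta_\ell$. For an arm with feature $\phi$, put
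$$w_\ell=\|\phi\|_{G_\ell^{-1}},\qquad x_\ell=\min\{1,2zw_\ell\},\qquad \underline\mu_\ell=\Pi(\langle\phi,\hat\theta_\ell\rangle-zw_\ell),$$
with $x_{-1}=1$ and $\underline\mu_{-1}=0$. In each round, draw a layer $\ell_t$ from
$$\pi_\ell=2^\ell/(2^{L+1}-1).\tag{1}$$
Call the oracle on $\nu_{\ell_t}/3$, where $\nu_\ell=\underline\mu_{\ell-1}+2x_\ell$, and give the feedback to layer $\ell_t$ alone. Thus each layer adds its own bonus to the *lower* confidence bound of the layer before it.

**Proposition 1.** *Under Condition 3, this algorithm has regret $O\big(\sqrt{dKT\log(mT)\log(KT)}+dK\log^2(KT)\big)$.*

**Analysis.** The actions of layer $\ell$ are determined by the layer draws, the oracle's bits and the outcomes of lower layers. Given these, its design is fixed. By Hoeffding's inequality, with probability at least $1-1/T$ we have $\mu-x_\ell\le\underline\mu_\ell\le\mu$ for all arms, layers and rounds. Since $\pi_{\ell+1}=2\pi_\ell$, every arm then satisfies
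$$\sum_\ell\pi_\ell(\nu_\ell-\mu)\ge\sum_\ell\pi_\ell(2x_\ell-x_{\ell-1})=2\pi_Lx_L-\pi_0\ge-1/T.\tag{2}$$
We also have $\nu_\ell-\mu\le2x_\ell$. The oracle guarantee therefore gives
$$\mathrm{Reg}(T)\le O(K)+2\,\mathbb E\sum_t\sum_{i\in S_t}x_{\ell_t}(i).$$
With $q_t=\min\{1,\sum_{i\in S_t}w_{\ell_t}(i)^2\}$, the inner sum is at most $2z\sqrt{Kq_t}+Kq_t$. Round $t$ raises $\log\det G_{\ell_t}$ by at least $q_t/2$, so the $q_t$ of one layer sum to at most $2d\log(1+KT)$. Cauchy–Schwarz within each layer and $\sum_\ell\sqrt{\pi_\ell}\le4$ finish the proof. ∎

## 4. Variance-Adaptive Algorithm and Analysis for C²MAB-T

Two things fail in the general model.

First, the triggered set depends on the outcomes, so even the Gram matrix carries noise into later actions. We split each layer at random into a *pilot* sample and a *holdout* sample. The pilot determines the layer's weights and bonus. The holdout is read only by the next layer.

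Second, (2) does not suffice for a nonlinear reward. When the reward saturates, a bonus in one layer cannot offset a deficit in another. We therefore use pessimism only on *settled* arms, whose means the pilot already knows to small relative error.

The algorithm uses a wide confidence radius $\rho$ and a narrow radius $z$. Set
$$\Lambda=\log(8dmT),\qquad\rho=20\sqrt{d\Lambda},\qquad z=2+\sqrt{8\log(2m\rho^2)},$$
$$\kappa=(32K\Lambda)^{-1/2},\qquad\varepsilon=(100\rho^2\Lambda)^{-1},\qquad L=\lceil\log_2\rho^2\rceil,$$
and define $\pi$ by (1). These choices give $\Lambda\ge2$, $4\le z\le\rho$, $\kappa\le1/8$, $L+1\le9\Lambda$ and $\pi_0\le\rho^{-2}$.

---

**Algorithm 1. LC²-UCB: Layered Contextual Combinatorial UCB**

Initialize $G_\ell=H_\ell=I$ and $g_\ell=h_\ell=0$ for $\ell=0,\dots,L$. In round $t$:

1. Define $\tilde\theta_\ell=G_\ell^{-1}g_\ell$ and $\hat\theta_\ell=\tilde\theta_\ell+G_\ell^{-1}(h_\ell-H_\ell\tilde\theta_\ell)$.

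2. For each arm $i$, with $\phi=\phi_t(i)$ and the argument $i$ suppressed, define
$$w_\ell=\|\phi\|_{G_\ell^{-1}},\quad\tilde\mu_\ell=\Pi\langle\phi,\tilde\theta_\ell\rangle,\quad\hat\mu_\ell=\langle\phi,\hat\theta_\ell\rangle,\quad\bar V_\ell=V(\tilde\mu_\ell)+\rho w_\ell.$$
Call the arm *settled* in layer $\ell$ if $36\rho w_\ell\le\kappa\bar V_\ell$.

3. Define $\nu_\ell=\Pi(y_\ell+16zw_\ell)$, where
$$y_\ell=\begin{cases}\Pi_{[\tilde\mu_\ell-\rho w_\ell,\ \tilde\mu_\ell+\rho w_\ell]}(\hat\mu_{\ell-1}-zw_{\ell-1})&\text{if }\ell\ge1\text{ and the arm is settled in layer }\ell,\\ \tilde\mu_\ell+\rho w_\ell&\text{otherwise.}\end{cases}$$

4. Draw $\ell=\ell_t\sim\pi$, play $S_t=\mathrm{ORACLE}(\nu_\ell)$, and observe the feedback.

5. Going through $i\in\tau_t$ in triggering order, set
$$\omega_{t,i}=\min\Big\{\frac1{\bar V_\ell(i)},\ \frac{\varepsilon-\sum_{j\text{ before }i}\omega_{t,j}w_\ell(j)^2}{w_\ell(i)^2}\Big\}.$$

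6. Let $\Sigma_t=\sum_{i\in\tau_t}\omega_{t,i}\phi_t(i)\phi_t(i)^\top$. Toss a fair coin. Add the pair $\big(\Sigma_t,\ \sum_{i\in\tau_t}\omega_{t,i}X_{t,i}\phi_t(i)\big)$ to the pilot $(G_\ell,g_\ell)$ on heads, and to the holdout $(H_\ell,h_\ell)$ on tails.

---

An arm with zero feature has $\nu_\ell=\mu=0$. It gets weight zero and is omitted from all sums over arms. Only layers $\ell_t$ and $\ell_t-1$ need to be evaluated, so a round costs one oracle call and $O(md^2)$ arithmetic operations. The algorithm does not use $B$, $R$, the reward function or the triggering probabilities.

### 4.1 Results and Analysis

**Theorem 1.** *Under Conditions 1–3, LC²-UCB with any $(\alpha,\beta)$-approximation oracle satisfies*
$$\mathrm{Reg}(T)=O\Big(B\sqrt{dT\log(md\log T)\log(KT)}+R\,d^2\sqrt K\log^4(dmT)\Big).$$

**Discussion.** By Lemma 1, the leading term improves each earlier bound in Table 1 by at least $\sqrt d$, up to logarithms. Since $B\le R/2$ always holds, removing polynomial dependence on $K$ from that term requires no smoothness condition. The additive term does not involve $p_{\min}$. When $B$ is of order $R$, and ignoring logarithms, the whole bound beats $Bd\sqrt T$ once $T\gg d^2K$. Its first term dominates once $T\ge d^3K$.

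**Analysis.** The first ingredient says that a monotone reward is linear, up to constant factors, in a small box around $\mu$.

**Lemma 2.** *Fix $S$ and $\mu\in[0,1]^m$, and abbreviate $r=r(S;\cdot)$. Let $0\le a_i,b_i\le\kappa V(\mu_i)$ and $0\le\eta_i\le1-\mu_i-a_i$ for all $i$. Then*
$$r(\mu+a-b)-r(\mu)\ge\sum_i\partial_ir(\mu)\,(a_i/2-2b_i)-R/T,\tag{3}$$
$$r(\mu+a+\eta)-r(\mu)\le2\sum_i\partial_ir(\mu)\,a_i+4R\,\mathbb E_\mu\min\Big\{1,\sum_{i\in\tau}\eta_i\Big\}+3R/T.\tag{4}$$

Next, let $\mathcal E_t$ be the event that, in every layer and at the start of every round $s\le t$,
$$\|\tilde\theta_\ell-\theta^*\|_{G_\ell}\le\rho\qquad\text{and}\qquad-G_\ell/\rho\preceq G_\ell-H_\ell\preceq G_\ell/\rho.\tag{5}$$

**Lemma 3.** $\Pr(\mathcal E_T)\ge1-1/(KT)$.

The two bounds in (5) cancel each other's factor $\rho$ in the error of $\hat\theta_\ell$. This is what permits the narrow radius $z$. To state the result, let $\mathcal D_\ell$ be the $\sigma$-field generated by all layer draws, coins, oracle bits, seeds and outcomes, except the seeds and outcomes of the holdout rounds of layer $\ell$. Let $F_{t,\ell}$ be the event that $\hat\mu_\ell(i)-zw_\ell(i)>\mu_{t,i}$ for some $i$ in round $t$.

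**Lemma 4.** *In every round $t$, each $w_\ell(i)$ is $\mathcal D_\ell$-measurable, and*
$$\mathbb E\big[\mathbb 1_{\mathcal E_t}(\mu_{t,i}-\hat\mu_\ell(i))_+\mid\mathcal D_\ell\big]\le4w_\ell(i),\qquad\Pr(\mathcal E_t\cap F_{t,\ell})\le\rho^{-2}.$$

With these lemmas, (2) extends to every monotone reward.

**Lemma 5 (Optimism on average).** *In every round, $\mathbb E\,r(S_t^*;\nu_{\ell_t})\ge r(S_t^*;\mu_t)-3R/T$.*

It remains to pay for the bonus of the played action. Settled arms contribute $\tilde O(Bz\sqrt{dT})$. Layer 0 uses the wide radius, but it is played with probability at most $\rho^{-2}$. The bonus of an unsettled arm is bounded by a multiple of $w_\ell^2/\bar V_\ell$, so these arms contribute only the additive term. Appendix C gives the details.

## 5. Applications and Lower Bounds

Table 2 follows from Theorem 1 and the variance bound in Lemma 1. In its last row, the reward is a sum of independent indicators, one for each of $|V|$ target nodes.

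**Table 2.** Leading terms, with logarithms omitted.

| Application | Bound on $B$ | Liu et al. (2023) | Theorem 1 |
|---|---|---|---|
| Influence maximization, any graph | $\lvert V\rvert/2$ | $d\lvert V\rvert\sqrt{\lvert E\rvert T}$ | $\lvert V\rvert\sqrt{dT}$ |
| Disjunctive or conjunctive cascades, any feasible lists | $1/2$ | $d\sqrt T$ | $\sqrt{dT}$ |
| Probabilistic coverage, multi-layered network exploration | $\sqrt{\lvert V\rvert}/2$ | $d\sqrt{\lvert V\rvert T}$ | $\sqrt{d\lvert V\rvert T}$ |

In a disjunctive cascade, an action is a list of $K$ distinct arms. They are revealed until the first outcome 1, and the reward indicates whether such an outcome occurs. In influence maximization, the arms are edges. Every edge leaving an activated node is revealed, and the reward is the number of activated nodes.

**Theorem 2.** *Let $d\ge2$, $T\ge\max\{d,4\}^8$ and $\alpha=\beta=1$. For every algorithm there are instances satisfying Conditions 1–3 as follows.*

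*(a) For any $m\ge2K$, there is a disjunctive cascade with regret $\Omega\big(\sqrt{dT\min\{d,\log(m/K)\}\log T}\big)$.*

*(b) For any $|V|\ge48$, there is a one-seed influence maximization instance with regret $\Omega\big(|V|\sqrt{dT\min\{d,\log|V|\}\log T}\big)$.*

**Corollary 1.** *Let $d\ge2$, $\max\{d,K^2,\log T\}\le m\le2^d$ and $T\ge(2dK)^{12}$. With rewards in $[0,1]$ and an exact oracle, the minimax regret under Conditions 1–3 is*
$$\Theta\big(\sqrt{dT\log m\log T}\big).$$

*Proof.* In this range, $m\ge2K$. Both $\log(md\log T)$ and $\min\{d,\log(m/K)\}$ are of order $\log m$, and $\log(KT)\le2\log T$. The additive term of Theorem 1 is $O(d^2\sqrt K(d+\log T)^4)=O(\sqrt T)$. Apply Theorems 1 and 2(a). ∎

We have not optimized the exponents 8 and 12.

Wen et al. (2017) conjectured that their $\tilde O(d|V||E|\sqrt T)$ bound for influence maximization is within $\tilde O(\sqrt{d|E|})$ of tight. Read as a claim about the best achievable regret, this is too pessimistic by a factor $\sqrt{|E|}$. The long-horizon rate is $\tilde\Theta(|V|\sqrt{dT})$.

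## 6. Conclusion

Under oblivious contexts and long horizons, monotone C²MAB-T has the same minimax regret as a linear contextual bandit that pulls one of $m$ arms. One approximation-oracle call per round attains the upper bound. We do not know whether the additive term $\tilde O(d^2\sqrt K)$ can be made linear in $d$, as it can for additive rewards. Non-monotone rewards and nonlinear link functions also remain open.

## References

- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Bae, Lee (2026). Logistic bandits with $\tilde O(\sqrt{dT})$ regret without context diversity assumptions. arXiv:2604.22161.
- Chen, Wang, Yuan, Wang (2016). Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. *AISTATS*.
- Goranci, Kyng, Probst Gutenberg, Zhao, Zöcklein (2026). An online sparsification algorithm from the book. arXiv:2607.23098.
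- Horn, Johnson (2013). *Matrix Analysis*, 2nd ed.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, Crammer, Szepesvári (2015). Linear multi-resource allocation with semi-bandit feedback. *NeurIPS*.
- Li, Wang, Zhang, Chen (2016). Contextual combinatorial cascading bandits. *ICML*.
- Li, Lattimore, Szepesvári (2019a). Online learning to rank with features. *ICML*.
- Li, Wang, Zhou (2019b). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*.
- Liu et al. (2022). Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*.
- Liu, Zuo, Wang, Lui, Hajiesmaili, Wierman, Chen (2023). Contextual combinatorial bandits with probabilistically triggered arms. *ICML*.
- Liu, Dai, Wang, Hajiesmaili, Lui (2024). Combinatorial logistic bandits. arXiv:2410.17075.
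- O'Donnell, Servedio (2007). Learning monotone decision trees in polynomial time. *SIAM J. Comput.*
- Qin, Chen, Zhu (2014). Contextual combinatorial bandit and its application on diversified online recommendation. *SDM*.
- Qin, Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Takemura et al. (2021). Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
- Vial, Sanghavi, Shakkottai, Srikant (2022). Minimax regret for cascading bandits. *NeurIPS*.
- Wang, Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
- Wen, Kveton, Valko, Vaswani (2017). Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

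# Appendix

Appendix A treats the reward function, and Appendix B the confidence bounds. Appendix C proves the upper bound, and Appendix D the lower bounds.

We repeatedly use one consequence of Condition 2: given everything revealed before arm $i$ is triggered, its outcome is still Bernoulli$(\mu_i)$.

## A. Proofs for the Reward Function

Fix $S$, and write $p_i=p_i^{\mu,S}$ and $V_i=V(\mu_i)$.

### A.1 Proof of Lemma 1

By multilinearity, $\partial_ir(\mu)$ is the expected change in reward when $X_i$ is switched from 0 to 1. The event $\{i\in\tau\}$ does not depend on $X_i$, and outside this event the two runs coincide. Hence $\partial_ir\le Rp_i$. Condition 1 gives $\partial_ir\ge0$.

Let $\xi_i=\mathbb 1\{i\in\tau\}(X_i-\mu_i)$. These variables are centered, with $\mathbb E\xi_i^2=p_iV_i$. They are orthogonal, as one sees by conditioning on the history at the moment the later of two arms is triggered. Since $Y\mathbb 1\{i\notin\tau\}$ does not depend on $X_i$,
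$$\mathbb E[Y\xi_i]=\mathbb E[Y(X_i-\mu_i)]=V_i\,\partial_ir.$$
Bessel's inequality gives $B(S,\mu)^2\le\mathrm{Var}(Y)\le R^2/4$.

TPM gives $\partial_ir\le B_1p_i$, so $B^2\le B_1^2K/4$. For interior $\mu$, differentiating TPVM in the direction $(V_i\partial_ir/p_i)_i$ gives $B(S,\mu)^2\le B_vB(S,\mu)$. Differentiating VM in the direction $(V_i\partial_ir)_i$ gives $\sum_iV_i(\partial_ir)^2\le B_v^2$. Both bounds extend to boundary points, because each summand with $p_i>0$ is continuous there. ∎

### A.2 Proof of Lemma 2

Let $\delta=2e^{-\Lambda}\le1/(KT)$, and suppose $|\mu'_i-\mu_i|\le\kappa V_i$ for all $i$. We claim that every $f:\{0,1\}^{\tilde S}\to[0,1]$ satisfies
$$\tfrac12\mathbb E_\mu f-\delta\le\mathbb E_{\mu'}f\le2\mathbb E_\mu f+\delta.\tag{6}$$

Each one-coordinate likelihood ratio lies in $[1-\kappa,1+\kappa]$. Its logarithm lies in $[-2\kappa,2\kappa]$. Under either law, the mean of this logarithm is at most $\kappa^2$ in absolute value, since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$. The full log-likelihood ratio therefore has mean at most $K\kappa^2\le1/32$ in absolute value. By Hoeffding's inequality, it deviates from its mean by more than $1/2$ with probability at most $2e^{-1/(32K\kappa^2)}=\delta$. Since $1/2+1/32<\log2$, (6) follows.

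By monotonicity, $\partial_ir(\mu')/R=\mathbb E_{\mu'}f_i$ for a function $f_i$ with values in $[0,1]$. Hence
$$\tfrac12\partial_ir(\mu)-R\delta\le\partial_ir(\mu')\le2\partial_ir(\mu)+R\delta.$$
Only the at most $K$ coordinates in $\tilde S$ matter. Integrating along a segment proves (3), and also gives
$$r(\mu+a)-r(\mu)\le2\sum_i\partial_ir(\mu)a_i+R/T.\tag{7}$$

Now couple the outcomes under $\mu+a$ and $\mu+a+\eta$ monotonically, using the same seed. In the first run, each newly triggered arm $i$ has differing outcomes with conditional probability $\eta_i$. The two rewards agree unless this happens.

Take a union bound over the longest prefix of $\tau$ whose $\eta$-sum is at most 1, and add the probability that this prefix is not all of $\tau$. This gives
$$r(\mu+a+\eta)-r(\mu+a)\le2R\,\mathbb E_{\mu+a}\min\Big\{1,\sum_{i\in\tau}\eta_i\Big\}.$$
Apply (6) to the last expectation, after averaging over the seed, and add (7). This proves (4). ∎

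## B. Proofs for the Confidence Bounds

### B.1 Basic Facts

Define
$$Q_t=\sum_{i\in\tau_t}\frac{w_{\ell_t}(i)^2}{\bar V_{\ell_t}(i)},\qquad q_t=\min\{\varepsilon,Q_t\},\qquad\Gamma=2d\log(1+KT)\le2d\Lambda.$$
Step 5 of the algorithm ensures that $\mathrm{tr}(G_{\ell_t}^{-1}\Sigma_t)=q_t$. Each weight is determined before its arm's outcome is revealed, and satisfies
$$0\le\omega\le1/\bar V\le1/(\rho w).\tag{8}$$

Since $w\ge\|\phi\|_2/\sqrt{\lambda_{\max}(G)}$, (8) gives $\omega\|\phi\|_2^2\le\sqrt{\lambda_{\max}(G)}$. So $\sqrt{\lambda_{\max}(G_\ell)}$ grows by at most $K$ per round, and at all times
$$I\preceq G_\ell\preceq(1+KT)^2I,\qquad\log\det G_\ell\le\Gamma.\tag{9}$$

A pilot update raises $\log\det G_{\ell_t}$ by at least $\log(1+q_t)\ge q_t/2$. The coin is independent of $q_t$, so
$$\mathbb E\sum_t\mathbb 1\{\ell_t=\ell\}q_t\le4\Gamma\qquad\text{for each }\ell.\tag{10}$$

Finally, $V$ is 1-Lipschitz on $[0,1]$. The first bound in (5) therefore implies, for every arm,
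$$|\tilde\mu_\ell-\mu|\le\rho w_\ell,\qquad V(\mu)\le\bar V_\ell\le V(\mu)+2\rho w_\ell.\tag{11}$$

In the rest of Appendix B, fix a layer $\ell$. Write $G_t,H_t,\tilde\theta_t,\hat\theta_t$ for its statistics at the start of round $t$.

### B.2 Proof of Lemma 3

**The pilot estimate.** Let $Z_t=\sum\omega(X-\mu)\phi$, summed over the layer's pilot observations before round $t$. Then $\tilde\theta_t-\theta^*=G_t^{-1}(Z_t-\theta^*)$. It suffices to prove $\|Z_t\|_{G_t^{-1}}\le\rho-1$.

Fix $u\in\mathbb R^d$. In a round $s$ with $\|u\|_{G_s}\le\rho$, (8) gives $|\omega\langle u,\phi\rangle|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process
$$\exp\Big(\langle u,Z_t\rangle-\sum\omega^2V(\mu)\langle u,\phi\rangle^2\Big),\tag{12}$$
stopped once $\|u\|_{G_t}>\rho$, is a supermartingale.

Take a $(1+KT)^{-1}$-net of the Euclidean ball of radius $\rho$, of size at most $(3\rho(1+KT))^d\le e^{4d\Lambda}$. By Ville's inequality, with probability at least $1-e^{-21\Lambda}$, the exponent of the stopped process stays below $25d\Lambda=\rho^2/16$ for every net point. We work on this event and use induction on $t$.

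By the induction hypothesis and (11), all earlier weights satisfy $\omega V(\mu)\le1$. So the sum in (12) is at most $\|u\|_{G_t}^2$. If $Z_t\ne0$, then by (9) some net point $u$ lies within $G_t$-distance 1 of
$$\frac\rho4\cdot\frac{G_t^{-1}Z_t}{\|Z_t\|_{G_t^{-1}}}.$$
This point has $\|u\|_{G_t}\le\rho/4+1\le\rho$, so its process has not stopped. Hence
$$(\rho/4-1)\|Z_t\|_{G_t^{-1}}\le\langle u,Z_t\rangle\le(\rho/4+1)^2+\rho^2/16.$$
As $\rho\ge20$, we get $\|Z_t\|_{G_t^{-1}}\le0.8\rho\le\rho-1$.

**The two Gram matrices.** Fix $\sigma\in\{\pm1\}$, and put $\gamma=1/(2\rho)$ and $\lambda=\gamma/(4\varepsilon)$. Define
$$W_t=\sigma(G_t-H_t)-\gamma(G_t-I),\qquad\Psi(G,W)=\mathrm{tr}\exp(\lambda G^{-1/2}WG^{-1/2}).$$

In a round of layer $\ell$, condition on everything before the coin toss. The increment of $W_t$ is $(\sigma-\gamma)\Sigma_t$ or $-\sigma\Sigma_t$, each with probability $1/2$. Every eigenvalue $x$ of $\lambda G_t^{-1/2}\Sigma_tG_t^{-1/2}$ lies in $[0,\gamma/4]$, and so
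$$\tfrac12\big(e^{(\sigma-\gamma)x}+e^{-\sigma x}\big)\le1-\gamma x/2+2x^2\le1.$$
The Golden–Thompson inequality states that $\mathrm{tr}\,e^{A+A'}\le\mathrm{tr}(e^Ae^{A'})$ for symmetric $A,A'$. It follows that the conditional mean of $\Psi(G_t,W_{t+1})$ is at most $\Psi(G_t,W_t)$.

Changing the normalization costs little. For $G'\succeq G\succ0$ and symmetric $W$, we claim that
$$\Psi(G',W)\le\Psi(G,W)+\log\det G'-\log\det G.\tag{13}$$
By continuity, assume that $W$ is nonsingular. We use Ostrowski's theorem (Horn & Johnson, 2013, Theorem 4.5.9). For symmetric $A$ and nonsingular $C$, it says that the $j$th ordered eigenvalue of $CAC^\top$ is $c_j$ times that of $A$, where $c_j$ lies between the extreme eigenvalues of $CC^\top$.

Take $A=\lambda G^{-1/2}WG^{-1/2}$ and $C=G'^{-1/2}G^{1/2}$. Then $c_j\in(0,1]$, and comparing determinants gives $\prod_jc_j=\det G/\det G'$. For $c\in(0,1]$ and real $x$, we have $e^{cx}-e^x\le\log(1/c)$. This is trivial for $x\ge0$. For $x<0$, the left side equals $\int_c^1|x|e^{-v|x|}dv\le\int_c^1dv/v$. Summing over the eigenvalues proves (13).

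Thus $\Psi(G_t,W_t)+\Gamma-\log\det G_t$ is a nonnegative supermartingale that starts at $d+\Gamma$. Since $\lambda\gamma\ge6\Lambda$, it stays below $e^{\lambda\gamma}$ with probability at least $1-(d+\Gamma)e^{-6\Lambda}$. On that event $W_t\preceq\gamma G_t$, and hence $\sigma(G_t-H_t)\preceq G_t/\rho$.

Both $L+1$ and $2(d+\Gamma)$ are at most $e^{2\Lambda}$. Summing over layers and signs, the total failure probability is at most $2e^{-2\Lambda}\le1/(KT)$. ∎

### B.3 Proof of Lemma 4

The oracle input of layer $\ell$ uses only its own pilot and the statistics of layer $\ell-1$. By induction on time, all statistics of lower layers are $\mathcal D_\ell$-measurable. The same holds for the pilot statistics and all actions of layer $\ell$. Given $\mathcal D_\ell$, the holdout rounds of layer $\ell$ are therefore independent runs of fixed actions, with their original laws.

Let $Z'=\sum\omega(X-\mu)\phi$, summed over these rounds before $t$. The definition of $\hat\theta_t$ gives
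$$\hat\theta_t-\theta^*=G_t^{-1}\big[(G_t-H_t)(\tilde\theta_t-\theta^*)-\theta^*+Z'\big].$$
Put $w=w_\ell(i)$ and $u=G_t^{-1}\phi_t(i)/w$. This vector is $\mathcal D_\ell$-measurable, and $\|u\|_{G_t}=1$. On $\mathcal E_t$, the first term in the bracket contributes at most $w\cdot\rho^{-1}\cdot\rho=w$ to the prediction error. The second contributes at most $w$. Hence
$$\big|\hat\mu_\ell(i)-\mu_{t,i}-w\langle u,Z'\rangle\big|\le2w.\tag{14}$$

For $|\lambda|\le\rho$ and $s\le t$, we have $\|\lambda u\|_{G_s}\le\rho$. So the argument for (12) applies, conditionally on $\mathcal D_\ell$, to the holdout observations and the vector $\lambda u$. On $\mathcal E_t$, the subtracted sum is at most $\lambda^2\|u\|_{H_t}^2\le2\lambda^2$. Therefore
$$\mathbb E\big[\mathbb 1_{\mathcal E_t}e^{\lambda\langle u,Z'\rangle}\mid\mathcal D_\ell\big]\le e^{2\lambda^2}.$$

Take $\lambda=-1/2$ and use $x_+\le2e^{x/2-1}$. This gives $\mathbb E[\mathbb 1_{\mathcal E_t}(-\langle u,Z'\rangle)_+\mid\mathcal D_\ell]\le2$, which proves the first bound by (14).

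Taking $\lambda=(z-2)/4$ gives
$$\Pr\big(\mathcal E_t,\ \langle u,Z'\rangle>z-2\big)\le e^{-(z-2)^2/8}=1/(2m\rho^2).$$
Equation (14) and a union bound over the arms prove the second bound. ∎

## C. Proof of the Regret Bound

Fix a round $t$, and write $\mu=\mu_t$ and $V_i=V(\mu_i)$. On $\mathcal E_t$, (11) shows that an arm settled in layer $\ell$ satisfies
$$\bar V_\ell(i)\le2V_i,\qquad18\rho w_\ell(i)\le\kappa V_i.\tag{15}$$

### C.1 Proof of Lemma 5

Define the surplus and the deficit of layer $\ell$ by
$$a_\ell(i)=\min\{\kappa V_i,\,16zw_\ell(i)\},\qquad b_\ell(i)=(\mu_i-y_\ell(i))_+.$$
Then $\nu_\ell\ge\mu+a_\ell-b_\ell$.

On $\mathcal E_t$, the deficit is zero if $\ell=0$ or the arm is unsettled. Otherwise, $y_\ell(i)$ is a projection onto an interval of length $2\rho w_\ell(i)$ that contains $\mu_i$. By (15),
$$b_\ell(i)\le\min\big\{\kappa V_i/8,\ (\mu_i-\hat\mu_{\ell-1}(i))_++zw_{\ell-1}(i)\big\}.$$
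For $\ell\ge1$, Lemma 4 and $z\ge4$ now give
$$\mathbb E[\mathbb 1_{\mathcal E_t}b_\ell(i)\mid\mathcal D_{\ell-1}]\le\min\{\kappa V_i/8,\,2zw_{\ell-1}(i)\}=a_{\ell-1}(i)/8.$$

By Condition 3, the derivatives $\partial_ir(S_t^*;\mu)$ are deterministic. They are nonnegative and sum to at most $KR$. Put
$$A_\ell=\sum_i\partial_ir(S_t^*;\mu)\,\mathbb Ea_\ell(i)\ge0,\qquad A_{-1}=0.$$
Apply monotonicity and (3) on $\mathcal E_t$. By Lemma 3, the complement of $\mathcal E_t$ costs at most $R/T$ in reward and at most $R/T$ in surplus. Thus
$$\mathbb E\,r(S_t^*;\nu_\ell)-r(S_t^*;\mu)\ge A_\ell/2-A_{\ell-1}/4-3R/T.$$
The draw $\ell_t$ is independent of $\nu_0,\dots,\nu_L$. Averaging over it completes the proof, because
$$\sum_\ell\pi_\ell(A_\ell/2-A_{\ell-1}/4)=\pi_LA_L/2\ge0.\qquad∎$$

### C.2 Proof of Theorem 1

Rewards are nonnegative, so the oracle guarantees $\mathbb E\,r(S_t;\nu_{\ell_t})\ge\alpha\beta\,\mathbb E\,r(S_t^*;\nu_{\ell_t})$. By Lemma 5,
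$$\mathrm{Reg}(T)\le3R+\sum_t\mathbb E\big[r(S_t;\nu_{\ell_t})-r(S_t;\mu_t)\big].\tag{16}$$
The complements of the events $\mathcal E_t$ contribute at most $R$ in total.

We now work on $\mathcal E_t$. Let $\mathbb E_t$ condition on the past, $\ell_t$ and $S_t$. Abbreviate $w_i=w_{\ell_t}(i)$, $\bar V_i=\bar V_{\ell_t}(i)$, $p_i=p_i^{\mu,S_t}$ and $\partial_ir=\partial_ir(S_t;\mu)$.

Set $c_t=16z$ if $\ell_t\ge1$ and $F_{t,\ell_t-1}$ does not occur. In that case, every settled arm has $y_{\ell_t}(i)\le\mu_i$. Set $c_t=18\rho$ otherwise. In all cases, (11) gives $\nu_{\ell_t}(i)\le\mu_i+18\rho w_i$. Hence $\nu_{\ell_t}\le\mu+\zeta+\eta$, where
$$\zeta_i=c_tw_i\,\mathbb 1\{i\text{ settled}\},\qquad\eta_i=\min\{1-\mu_i,\,18\rho w_i\}\,\mathbb 1\{i\text{ unsettled}\}.$$
By (15), $\zeta_i\le\kappa V_i$, so (4) applies with $a=\zeta$. We bound its two main terms.

**Settled arms.** The triggering probability equivalence of Liu et al. (2023) gives
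$$\sum_i\zeta_i\,\partial_ir=\mathbb E_t\sum_{i\in\tau_t}\frac{\partial_ir}{p_i}\zeta_i.$$
If $Q_t\le\varepsilon$, then (15) and Cauchy–Schwarz bound the random sum by
$$\Big(\sum_{i\in\tau_t}V_i(\partial_ir/p_i)^2\Big)^{1/2}c_t\sqrt{2q_t}.$$
The square of the first factor has conditional mean $B(S_t,\mu)^2$. If $Q_t>\varepsilon$, then $q_t=\varepsilon$, and the random sum is at most $RK\kappa$ by Lemma 1. Another application of Cauchy–Schwarz gives
$$\sum_i\zeta_i\,\partial_ir\le Bc_t\sqrt{2\,\mathbb E_tq_t}+(RK\kappa/\varepsilon)\,\mathbb E_tq_t.$$

**Unsettled arms.** Here $36\rho w_i>\kappa\bar V_i$, so $\eta_i\le648\rho^2w_i^2/(\kappa\bar V_i)$. Treating $Q_t\le\varepsilon$ and $Q_t>\varepsilon$ separately gives
$$\min\Big\{1,\sum_{i\in\tau_t}\eta_i\Big\}\le\max\{648\rho^2/\kappa,\,1/\varepsilon\}\,q_t.$$

**Summation.** Substituting the parameters into (4), we obtain on $\mathcal E_t$
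$$r(S_t;\nu_{\ell_t})-r(S_t;\mu_t)\le3Bc_t\sqrt{\mathbb E_tq_t}+O(Rd\sqrt K\Lambda^2)\,\mathbb E_tq_t+3R/T.\tag{17}$$
By (10), $\sum_t\mathbb Eq_t\le4\Gamma(L+1)=O(d\Lambda^2)$. The last two terms of (17) therefore sum to $O(Rd^2\sqrt K\Lambda^4)$.

For the first term, recall that $\ell_t$ is independent of the past. Lemma 4 and $\pi_0\le\rho^{-2}$ give
$$\mathbb E\big[\mathbb 1\{\ell_t=\ell\}\mathbb 1_{\mathcal E_t}c_t^2\big]\le\begin{cases}324&\ell=0,\\ \pi_\ell(256z^2+324)&\ell\ge1.\end{cases}$$
Apply Cauchy–Schwarz within each layer, and use (10) and $\sum_\ell\sqrt{\pi_\ell}\le4$:
$$\sum_t\mathbb E\big[\mathbb 1_{\mathcal E_t}c_t\sqrt{\mathbb E_tq_t}\big]\le\sqrt{4\Gamma T}\,\big(18+4\sqrt{256z^2+324}\big)=O(z\sqrt{\Gamma T}).$$
Since $z^2=O(\log(md\log T))$ and $\Gamma=O(d\log(KT))$, (16) proves the theorem. ∎

## D. Proof of Theorem 2

### D.1 The Construction

Let $1\le k\le d-1$ be an integer, chosen below. Put
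$$J=\Big\lfloor\frac{d-1}k\Big\rfloor,\qquad M=\Big\lfloor\frac{\log_4T}8\Big\rfloor,\qquad n=\Big\lfloor\frac T{JM}\Big\rfloor,\qquad\Delta=\frac1{40\sqrt n}.$$
Then $Jk\ge d/4$, $M\ge1$ and $n\ge T/(2JM)$. Since $d^2\le T^{1/4}$ and $\sqrt{2M}\le4^M\le T^{1/8}$,
$$\Delta\,4^Md^{3/2}\le1/40.\tag{18}$$

Reserve one basis vector $e_0$, and form $J$ disjoint blocks of $k$ other coordinates. For each such coordinate $c$, draw independent uniform signs $s_{c,1},\dots,s_{c,M}$. Set
$$\vartheta_{c,j}=d^{-1/2}\sum_{h=1}^js_{c,h}4^{-h},\qquad\theta^*=\tfrac12e_0+\sum_c\vartheta_{c,M}e_c.$$
Then $\|\theta^*\|_2^2\le1/4+1/9$.

Go through the blocks in order. Each block receives epochs $j=1,\dots,M$ of $n$ rounds each, and leftover rounds repeat the last context. In epoch $j$ of a block, each *type* $a\in\{\pm1\}^k$ has the feature
$$\psi(a)=\tfrac12e_0+\Delta4^j\sqrt d\sum_{c\in\text{block}}a_c\,(e_c-2\vartheta_{c,j-1}e_0).$$
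Its mean is
$$v(a)=\langle\theta^*,\psi(a)\rangle=\tfrac14+\Delta\sum_{c\in\text{block}}a_c\sum_{h\ge j}s_{c,h}4^{j-h}.$$
By (18), $\|\psi(a)\|_2\le1$ and $v(a)\in[1/6,1/3]$. The construction has two properties.

- **(P1)** The best type is $a^*=(s_{c,j})_c$, and $v(a^*)-v(a)\ge\frac43\Delta\,|\{c:a_c\ne s_{c,j}\}|$.
- **(P2)** Flipping $s_{c,j}$ changes no feature up to the end of epoch $j$ of the block of $c$. Up to that time, it changes the means only in epochs $j'\le j$ of that block, each by $2\Delta4^{j'-j}$.

### D.2 Cascading Bandits

Take $k=\min\{d-1,\lfloor\log_2(m/K)\rfloor\}$. Assign a type to every arm so that each type has at least $K$ arms. An arm of type $a$ has feature $\psi(a)/K$. Since $(1-1/(3K))^{K-1}\ge2/3$, a list with types $a^1,\dots,a^K$ has regret
$$\prod_{h=1}^K\Big(1-\frac{v(a^h)}K\Big)-\Big(1-\frac{v(a^*)}K\Big)^K\ge\frac2{3K}\sum_{h=1}^K\big(v(a^*)-v(a^h)\big).\tag{19}$$

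Fix $(c,j)$ and all other signs. Compare the two laws of the history up to the end of the corresponding epoch. Every arm has variance at least $1/(9K)$, and $\mathrm{kl}(x,x')\le(x-x')^2/V(x')$. At most $K$ arms are revealed per round. By (P2) and the chain rule, the divergence between the two laws is at most
$$36n\Delta^2\sum_{h\ge0}16^{-h}\le39/1600.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The fraction of list positions in this epoch with $a_c=+1$ is a $[0,1]$-valued function of that history. Its means under the two laws thus differ by at most $1/2$. Averaged over $s_{c,j}$, the expected fraction of positions with $a_c\ne s_{c,j}$ is therefore at least $1/4$.

Sum over all $JkM$ pairs $(c,j)$, using (P1) and (19). The regret, averaged over the signs, is at least
$$\tfrac29JkMn\Delta=\Omega(k\sqrt{JMT})=\Omega(\sqrt{dTk\log T}).$$
Some fixed choice of signs attains this bound, and its contexts are oblivious. This proves (a).

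### D.3 Influence Maximization

Take $k=\min\{d-1,\lfloor\log_2(|V|/2)\rfloor\}$ and $N=\lfloor|V|/24\rfloor-1$. The graph has one source node for each type, 12 hubs, and $N$ private leaves for each hub. All remaining nodes are isolated. Source $a$ has an edge with feature $\psi(a)$ to every hub. Each hub has an edge with feature $e_0$, and hence probability $1/2$, to each of its leaves.

Source $a$ has expected spread $1+12v(a)(1+N/2)$. Any other seed is worse than every source, and its feedback does not depend on the signs. We may therefore count it as a play of an arbitrary fixed type.

Each round reveals at most 12 informative edges. The divergence computed in D.2 is now at most $12\cdot39/1600<1/2$, so the total variation distance is again at most $1/2$. The same counting applies, with (19) replaced by the gap $12(1+N/2)(v(a^*)-v(a))$. Since $1+N/2\ge|V|/96$, the regret is $\Omega(|V|\sqrt{dTk\log T})$. This proves (b). ∎
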